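# CHANCE CORRELATION IN TRANSFORMED PARTIAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Transformed partial least squares chooses a spline transformation of the response by maximizing its covariance with the covariates, and then fits partial least squares. We ask how large a multiple correlation $R$ it reports when the covariates are normal and independent of the response. The spline space is fixed given the responses, and the covariance matrix is arbitrary. In finite samples, for any number of responses and components, $R$ is stochastically no larger than it is for the full fit with spherical covariates. Now let the number of covariates and the dimension of the spline space be proportions $\gamma>0$ and $0<\delta<1$ of a growing sample size. For one response and a fixed number $m$ of components, $R^2/(1-R^2)$ is asymptotically at most $(\sqrt\gamma+\sqrt\delta)^2(1+\gamma+\cdots+\gamma^{m-1})/(1-\delta)$, and spherical covariates attain this bound. When $\gamma<1$, the sharp bound over all $m$ is $R=\tanh(\operatorname{artanh}\sqrt\gamma+\operatorname{artanh}\sqrt\delta)$, strictly below the chance level of canonical correlation. For every covariance matrix, one index of collinearity determines the limits of the one-component fit and of the full fit.

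*Key words and phrases:* Canonical correlation, collinearity, least favourable design, partial least squares, random matrix, spline, spurious correlation, transformation.

## 1. Introduction

Our question comes from the evidence that Zhu, Zhu and Li (2007) gave for transformed partial least squares (TPLS). Their method replaces each response by the standardized spline with the largest sum of squared covariances with the covariates. It then applies partial least squares (PLS). For 33 years of crop yields and 17 weather variables, it raised the multiple correlations from below 0.5 to about 0.8.

Their simulation also gave coefficients near 0.8. There, however, the responses depend on ten independent standard normal covariates only through their product. Changing the signs of two covariates preserves the product, so $E(X\mid Y)=0$. In the population, every transformation is therefore uncorrelated with every covariate, and the whole fit was produced by the sample. How much correlation does TPLS produce by itself, and which pattern of collinearity makes it produce the most?

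We take normal covariates that are independent of the response. For methods that maximize correlation, such as that of He and Shen (1997) or sliced inverse regression (Li (1991)), the answer is classical. They report a largest canonical correlation, whose null law does not involve the covariance matrix $\Sigma$. Suppose that the number of covariates and the dimension of the transformation space are proportions $\gamma$ and $\delta$ of the sample size. By Wachter (1980) and Johnstone (2008), the limit is then given by

$$\arcsin R=\arcsin\sqrt\gamma+\arcsin\sqrt\delta \tag{1.1}$$

if $\gamma+\delta<1$. The fit is perfect if $\gamma+\delta>1$.

TPLS is not affine invariant, so its null law depends on $\Sigma$. We show that spherical covariates are least favourable, and that for $\gamma,\delta<1$ the sharp analogue of (1.1) is

$$\operatorname{artanh}R=\operatorname{artanh}\sqrt\gamma+\operatorname{artanh}\sqrt\delta. \tag{1.2}$$

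Thus the chance correlations due to the regression and to the transformation add on Fisher's $z$ scale. For one response we also find the sharp bound for each fixed number of components. The spectrum of $\Sigma$ is unrestricted throughout.

For an untransformed response, Clark and Cramer (1993) studied chance correlation in PLS by simulation, and Krämer and Sugiyama (2011) estimated its degrees of freedom. The closest exact results concern conjugate gradient and minimal residual iterations on sample covariance matrices (Paquette and Trogdon (2023), Ding and Trogdon (2022)). There the iteration starts from a vector that has not been optimized against the data. Setting $\delta=0$ in our spherical formula gives the minimal residual limit of Paquette and Trogdon.

In other related work, Léger and Chatelain (2025) analyzed the singular vectors of the cross-covariance matrix in high dimensions. Lin, Zhao and Liu (2018) studied sliced inverse regression when the dimension is proportional to the sample size. Fan, Shao and Zhou (2018) treated the spurious correlation caused by variable selection. None of these results gives the fit of PLS to an optimized response.

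The difficulty is that the transformation is an extreme eigenvector of a block of the same matrix that generates the components. We show that, given this eigenvector, the rest of the design behaves like a fresh normal matrix, uniformly in $\Sigma$. The proof conditions on a critical point by the Kac–Rice method, as Auffinger, Ben Arous and Černý (2013) and Subag (2017) did for spin glasses. We then reveal the design one direction at a time, following Silverstein (1985) and Bolthausen (2014). Our use of Gordon's inequality to locate a projection of normal data resembles that of Montanari and Zhou (2022).

Section 2 sets up the procedure. Section 3 gives the finite-sample bound, and Section 4 the limits. Section 5 returns to the crop yields, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2. PLS Regression after Transformation

Let $n$ be the sample size, put $N=n-1$, and condition on the responses. Fix one response. Evaluate its spline space at the observations and centre the resulting vectors. This gives a subspace of $\mathbb R^n$, of dimension $d$, say, with $1\le d<N$. The knots may depend on the responses, as quantile knots do. Only the dimension $d$ will matter.

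**Condition A.** The covariate vectors are independent draws from a $p$-variate normal distribution with positive definite covariance matrix $\Sigma$. They are independent of the responses.

Take an orthonormal basis of the centred vectors whose first $d$ members span the spline space. In this basis the centred design is $Z\Sigma^{1/2}$, where $Z$ is an $N\times p$ matrix of independent standard normal variables. Write $Z_1$ for its first $d$ rows and $Z_2$ for the others.

A standardized transformation is a unit vector $h\in\mathbb R^d$, which we also regard as a vector in $\mathbb R^N$. The criterion (4.2) of Zhu, Zhu and Li (2007) separates over the responses, and its term for our response is proportional to $h^TZ_1\Sigma Z_1^Th$. The selected transformation $\hat h$ is therefore the leading eigenvector of

$$K_1=Z_1\Sigma Z_1^T.$$

The leading eigenvalue is simple with probability one.

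Let $K=Z\Sigma Z^T$. PLS with one response starts from the residual $r_0=\hat h$. At step $j$ it adds $Kr_{j-1}$ to the regressors and computes the new least squares residual $r_j$. After $m$ steps the regressors span $K\hat h,\ldots,K^m\hat h$ (Helland (1988)). Put

$$R_m^2=1-|r_m|^2,\qquad T_m=\frac{R_m^2}{1-R_m^2},$$

where $|\cdot|$ is the Euclidean norm. The sequence $R_m$ is nondecreasing, and $R_p$ is the multiple correlation of $\hat h$ with all the covariates. We call $R_p$ the full fit.

With several responses the components are shared. They are still linear combinations of the covariates, so the correlation reported for each response is at most its own $R_p$.

## 3. A Bound for Finite Samples

Call a rule for selecting $h$ *covariance based* if it uses only the responses and the sample covariances between the spline basis and the covariates. For fixed $\Sigma$, such a rule is a function of $Z_1$. The B-spline rule above is covariance based. So is the penalized monotone I-spline rule in Section 4.2 of Zhu, Zhu and Li (2007), for a given penalty. Maximizing the correlation is not, because it also uses the sample covariance matrix of the covariates.

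Let $\ell_1\ge\cdots\ge\ell_p\ge0$ be the eigenvalues of the standard Wishart matrix $Z_1^TZ_1$. Independently, let $\eta\in\mathbb R^{N-d}$ and $G\in\mathbb R^{(N-d)\times(p-1)}$ have independent standard normal entries. For $p<N$, define $R^*\in[0,1]$ by

$$\frac{R^{*2}}{1-R^{*2}}=\frac{\ell_1}{\min_b\big\{\sum_{j=1}^{p-1}\ell_{j+1}b_j^2+|\eta+Gb|^2\big\}}. \tag{3.1}$$

The law of $R^*$ depends only on $(N,p,d)$.

**Theorem 1.** *Assume Condition A.*

(i) *Let $p<N$, and let $h$ be selected by any covariance based rule. Let $R$ be its multiple correlation with any linear combinations of the covariates, which may depend on all the data. Then*

$$P(R\ge r)\le P(R^*\ge r)\qquad\text{for all } r.$$

*Equality holds when $\Sigma=I$, $h=\hat h$ and $R=R_p$.*

(ii) *For one response, $T_1$ is stochastically no larger than $\ell_1/\chi^2_{N-d}$, where the numerator and denominator are independent. The two laws coincide when $\Sigma=I$.*

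Part (i) covers any number of responses and any rule for choosing the number of components. The quantiles of $R^*$ are thus valid critical values for each response, whatever $\Sigma$ may be. No smaller critical values are valid in the same generality.

**Remark 1.** The proof of (i) is conditional on $Z_1$. It therefore also applies when $X$ given $Y$ is normal with constant covariance, and the coordinates of $E(X\mid Y)$ are splines from the given space. The $\ell_j$ are then eigenvalues of a noncentral Wishart matrix.

## 4. Limits for Many Covariates and Many Knots

**Condition B.** As $n\to\infty$, $p/N\to\gamma\in(0,\infty)$ and $d/N\to\delta\in(0,1)$.

The matrix $\Sigma$ may vary with $n$ in any way, so the statements below are uniform in $\Sigma$. Write $\Gamma_m=1+\gamma+\cdots+\gamma^{m-1}$, with $\Gamma_0=0$.

### 4.1. The effect of collinearity

Let $s_1\ge\cdots\ge s_p$ be the eigenvalues of $\Sigma$. Define $\theta\in(0,1/s_1)$ and $\psi$ by

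$$\sum_{j=1}^p\Big(\frac{\theta s_j}{1-\theta s_j}\Big)^2=d,\qquad \psi=\frac1N\sum_{j=1}^p\frac{\theta s_j}{1-\theta s_j}. \tag{4.1}$$

The first equation has exactly one root, since its left side increases from 0 to $\infty$. It is the familiar equation for the upper edge of a sample covariance spectrum (Silverstein and Choi (1995), El Karoui (2007)).

The index $\psi$ does not depend on the scale of $\Sigma$. By the Cauchy–Schwarz inequality,

$$0<\psi\le\sqrt{pd}/N, \tag{4.2}$$

with equality exactly when $\Sigma$ is a multiple of $I$. Strong collinearity makes $\psi$ small. Indeed, let $\varrho=\operatorname{tr}\Sigma/s_1$ be the effective rank. Splitting the sum at $s_j=s_1/2$ gives $N\psi\le2\varrho+\sqrt{2d\varrho}$. Hence $\psi\to0$ whenever $\varrho=o(N)$.

**Theorem 2.** *Assume Conditions A and B, with one response.*

(i) *The one-component fit satisfies*

$$T_1=\frac{(\psi+\delta)^2}{\delta(1-\delta)}+o_p(1).$$

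(ii) *For each fixed $m$,*

$$T_m\le\Gamma_m\frac{(\psi+\delta)^2}{\delta(1-\delta)}+\Gamma_{m-1}\Big(\gamma-\frac{\psi^2}{\delta}\Big)+o_p(1),$$

*with equality when $\Sigma$ is a multiple of $I$.*

(iii) *If $\gamma<1$, the full fit satisfies*

$$1-R_p^2=\frac{(1-\gamma)(1-\delta)}{(1+\psi)^2}+o_p(1).$$

Collinearity thus lowers the chance correlation, but cannot remove it. In the limit, $R_1^2$ is at least $\delta$, and $1-R_p^2$ is at most $(1-\gamma)(1-\delta)$. Eliminating $\psi$ between (i) and (iii) gives a relation between $R_1$ and $R_p$ that holds asymptotically for every $\Sigma$.

### 4.2. The least favourable design

**Theorem 3.** *Assume Conditions A and B.*

(i) *For one response and each fixed $m$,*

$$\frac{R_m^2}{1-R_m^2}\le\frac{(\sqrt\gamma+\sqrt\delta)^2}{1-\delta}\,(1+\gamma+\cdots+\gamma^{m-1})+o_p(1), \tag{4.3}$$

*with equality when $\Sigma=I$.*

(ii) *Let $\gamma<1$. For any number of responses and components, any covariance based rule, and each given response, the reported correlation satisfies*

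$$R\le\frac{\sqrt\gamma+\sqrt\delta}{1+\sqrt{\gamma\delta}}+o_p(1). \tag{4.4}$$

*Equality holds for TPLS with one response when $\Sigma=I$ and $m\to\infty$, at any rate.*

The limit in (4.4) is the solution of (1.2). It is strictly below the solution of (1.1). To see this, put $c=\sqrt{(1-\gamma)(1-\delta)}$ and $s=\sqrt{\gamma\delta}$. The two values of $\sqrt{1-R^2}$ are $c/(1+s)$ and $c-s$, and the first is larger.

When $\gamma,\delta<1<\gamma+\delta$, canonical correlation fits noise perfectly, while TPLS stays bounded away from a perfect fit. For one response and fixed $m$, it stays bounded away even when $\gamma\ge1$.

**Remark 2.** Zhu, Zhu and Li (2007) advised against standardizing $X$ in their criterion. Our results give a further reason not to whiten it. If $p<N$ and $X$ is whitened by its sample covariance matrix, then $K$ is proportional to a projection. TPLS then returns the largest canonical correlation, and (1.2) is replaced by (1.1).

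## 5. An Application

The crop study has $N=32$ and $p=17$. Its five knots give seven basis functions. Allowing one of them for the intercept, we take $d=6$, so that $\gamma=0.531$ and $\delta=0.188$. Table 1 sets the limits from Section 4 beside the published values.

Table 1. Limiting chance correlations at the dimensions of the crop study.

| | One component | Three components | Full fit |
|---|---|---|---|
| Noise, $\psi\to0$ | 0.43 | – | 0.79 |
| Noise, $\Sigma=I$ | 0.79 | 0.87 | 0.88 |
| Reported for soybean, rice, maize | 0.59, 0.72, 0.67 | 0.78, 0.82, 0.78 | – |

The corresponding value for canonical correlation is 0.95. The reported one-component values lie within the range that noise can produce, and the three-component values lie below its upper limit.

This comparison is only a guide. The sample is small, the covariates need not be normal, and the three responses share their components. It does not show that weather has no effect on the yields. It does indicate that correlations of this size need calibration before they count as evidence.

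## 6. Further Discussion

Normality is used throughout, and we do not know how far it can be relaxed. The spline space is fixed given the responses. If it is selected from finitely many candidates, for example by BIC, Theorem 1 can be combined with the Bonferroni inequality.

Three questions remain open here. First, we compare an arbitrary $\Sigma$ with $I$ in finite samples only for one component and for the full fit. For a fixed intermediate $m$, the comparison is asymptotic. Second, for such $m$ and nonspherical $\Sigma$, Theorem 2 gives a bound rather than a limit. Third, with several responses we have the sharp bound over all $m$, but not the sharp bound for each $m$.

## Appendix

We use Anderson's (1955) inequality: a centred normal distribution gives a symmetric convex set at least as much mass as any translate of that set. We also use Gaussian concentration. If $f$ is an $L$-Lipschitz function of independent standard normal variables, then $\operatorname{Var}f\le L^2$ and $Ee^{t(f-Ef)}\le e^{t^2L^2/2}$.

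**Proof of Theorem 1.** (i) It suffices to treat the regression on all the covariates. Condition on $Z_1$, and put $x=Z_1^Th$. If $x=0$, then $R=0$. Otherwise

$$\frac{1-R^2}{R^2}=\min_{x^Tw=1}\big\{|(I-hh^T)Z_1w|^2+|Z_2w|^2\big\}.$$

Let the columns of $V$ be an orthonormal basis of $x^\perp$, and put $M=Z_1V$. Choose $V$ so that $M^TM$ is diagonal with nonincreasing entries. Write $w=x/|x|^2+Vb$, and put

$$e=(I-hh^T)Z_1x/|x|^2,\qquad \eta=Z_2x/|x|,\qquad G=Z_2V.$$

Given $Z_1$, the arrays $\eta$ and $G$ are independent and standard normal. Since $h^TM=0$, the minimum above equals

$$\min_b\big\{|e+Mb|^2+\big|\eta/|x|+Gb\big|^2\big\}.$$

Let $b_0$, a function of $Z_1$, minimize $|e+Mb|^2$. Then $|e+Mb|^2\ge|M(b-b_0)|^2$. By Cauchy's interlacing theorem, the $j$th diagonal entry of $M^TM$ is at least $\ell_{j+1}$. Consequently

$$\frac{1-R^2}{R^2}\ge\rho\big(\eta/|x|+Gb_0\big)^2,\qquad\text{where}\quad \rho(z)^2=\min_b\Big\{\sum_j\ell_{j+1}b_j^2+|z+Gb|^2\Big\}.$$

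Given $Z_1$ and $G$, the function $\rho$ is a seminorm. By Anderson's inequality, the lower bound is stochastically at least $\rho(\eta)^2/|x|^2$. This in turn is at least $\rho(\eta)^2/\ell_1$, which proves the comparison with (3.1).

If $\Sigma=I$ and $h=\hat h$, then $e=0$, $|x|^2=\ell_1$ and $M^TM=\operatorname{diag}(\ell_2,\ldots,\ell_p)$. We may take $b_0=0$, and every step is an equality.

(ii) Here and in the rest of the Appendix, put

$$x=Z_1^T\hat h,\qquad \lambda=x^T\Sigma x=\|K_1\|,\qquad v=\Sigma x/|\Sigma x|.$$

The first component is proportional to $Zv$, and the eigenvector equation gives $Z_1v=(x^Tv)\hat h$. Hence $T_1=(x^Tv)^2/|Z_2v|^2$. The denominator is $\chi^2_{N-d}$ and is independent of $Z_1$. The numerator is at most $\ell_1$, with equality if $\Sigma=I$. ∎

From now on we assume Conditions A and B. By scale and rotation invariance, we may take $\Sigma$ diagonal with $s_1=1$.

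Let $\bar\lambda$ be a median of $\lambda$. The variable $\lambda$ dominates a $\chi^2_d$ variable, and $\sqrt\lambda$ is a 1-Lipschitz function of $Z_1$. Also $|x|$ is at most the operator norm of $Z_1$. So, for large $n$ and a constant $C_0$,

$$\bar\lambda\ge d/2,\qquad \lambda/\bar\lambda=1+o_p(1),\qquad P(|x|^2\le C_0N)\to1. \tag{A.1}$$

**Lemma 1.** *We have $|x|^2/N=\gamma+2\psi+\delta+o_p(1)$ and $(x^Tv)^2/N=(\psi+\delta)^2/\delta+o_p(1)$.*

**Proof.** *Step 1: a lower bound for $\lambda$.* The convex function

$$L(t)=\frac dt+\sum_j\frac{s_j}{1-ts_j},\qquad 0<t<1,$$

is minimized at $\theta$, and $\theta L(\theta)=d+N\psi$.

Fix $0<\epsilon<1$ and put $z=(1+2\epsilon)\bar\lambda$. Let $\zeta_j$ be the $j$th column of $Z_1$, and define

$$H=(zI-K_1)^{-1},\qquad H_j=(zI-K_1+s_j\zeta_j\zeta_j^T)^{-1}.$$

With probability tending to one, $\lambda\le(1+\epsilon)\bar\lambda$. In that case all these matrices have their eigenvalues in $[1/z,\,3/(\epsilon z)]$.

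The matrix $H_j$ is independent of $\zeta_j$. Bernstein's inequality for normal quadratic forms, with a union bound, shows that with probability tending to one

$$\zeta_j^TH_j\zeta_j\ge(1-\epsilon/2)\operatorname{tr}H_j\qquad\text{for all } j.$$

The matrix $H-H_j$ is positive semidefinite of rank at most one, so $\operatorname{tr}H_j\ge\operatorname{tr}H-\|H\|\ge\{1-3/(\epsilon d)\}\operatorname{tr}H$. For large $n$ we obtain

$$\zeta_j^TH_j\zeta_j\ge t:=(1-\epsilon)\operatorname{tr}H\qquad\text{for all } j.$$

Because $zI-K_1$ is positive definite, $q_j=s_j\zeta_j^TH_j\zeta_j$ is less than one. Taking $j=1$ shows that $t<1$. By the Sherman–Morrison formula,

$$z\operatorname{tr}H=d+\sum_j\frac{q_j}{1-q_j}\ge d+\sum_j\frac{ts_j}{1-ts_j}=tL(t).$$

Thus $z\ge(1-\epsilon)L(\theta)$ for large $n$. As $\epsilon$ is arbitrary, (A.1) and (4.2) give a sequence $\epsilon_n\to0$ such that, with probability tending to one,

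$$\theta\,x^T\Sigma x\ge d+N\psi-\epsilon_nN. \tag{A.2}$$

*Step 2: a comparison.* We use the following case of Theorem 1.1 of Gordon (1985). Suppose that two finite centred normal arrays $(A_{ij})$ and $(B_{ij})$ have the same covariances within each row, and that between different rows the covariances of $A$ are at least those of $B$. Then, for any constants $c_{ij}$,

$$P\big\{\min_i\max_j(A_{ij}-c_{ij})\ge0\big\}\ge P\big\{\min_i\max_j(B_{ij}-c_{ij})\ge0\big\}.$$

Let $\mathcal E\subset\mathbb R^p$ be compact. Index the rows by pairs $(h,x')$ with $|h|=1$ and $x'\in\mathcal E$, and the columns by unit vectors $w\in\mathbb R^p$. Take

$$A=h^TZ_1w+\xi,\qquad B=\eta^Th+\zeta^Tw,\qquad c=w^Tx'+N^{1/4},$$

where $\xi\in\mathbb R$, $\eta\in\mathbb R^d$ and $\zeta\in\mathbb R^p$ are independent and standard normal. The covariances differ by $(1-h^Th')(1-w^Tw')$, which is nonnegative and vanishes within rows. Approximation by finite nets gives

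$$P\big\{\min_{|h|=1}\operatorname{dist}(Z_1^Th,\mathcal E)+\xi\ge N^{1/4}\big\}\ge P\big\{\operatorname{dist}(\zeta,\mathcal E)-|\eta|\ge N^{1/4}\big\}.$$

Therefore

$$P\{\operatorname{dist}(\zeta,\mathcal E)\ge\sqrt d+2N^{1/4}\}\to1\quad\text{implies}\quad P(x\in\mathcal E)\to0. \tag{A.3}$$

*Step 3: locating $x$.* Put $D=I-\theta\Sigma$. By (4.1), $\zeta^T(D^{-1}-I)\zeta$ has mean $N\psi$ and variance $2d$. With probability tending to one, this form is within $N^{3/4}$ of $N\psi$, and $|\zeta|^2$ is within $N^{3/4}$ of $p$. Work on this event.

Let $x'$ be any vector that satisfies the inequality (A.2) and has $|x'-\zeta|\le\sqrt d+2N^{1/4}$. Completing the square gives

$$|D^{-1/2}(Dx'-\zeta)|^2+\big(d-|x'-\zeta|^2\big)+\big(\theta x'^T\Sigma x'-d-N\psi\big)=\zeta^T(D^{-1}-I)\zeta-N\psi.$$

Each of the three terms on the left is at least $-o(N)$, and their sum is $o(N)$. So each is $o(N)$, uniformly in $x'$.

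Since $0\prec D\preceq I$, it follows that $|Dx'-\zeta|^2=o(N)$. Hence $|Dx'|^2=p+o(N)$. Also $Dx'-\zeta=(x'-\zeta)-\theta\Sigma x'$, so $|\theta\Sigma x'|^2=d+o(N)$. Expanding $|Dx'|^2$, we arrive at

$$\theta x'^T\Sigma x'=d+N\psi+o(N),\quad |\theta\Sigma x'|^2=d+o(N),\quad |x'|^2=p+2N\psi+d+o(N). \tag{A.4}$$

Fix $\epsilon>0$. Let $\mathcal E$ consist of the vectors that have squared norm at most $C_0N$, satisfy (A.2), and miss one of the three values in (A.4) by at least $\epsilon N$. We have just verified the hypothesis of (A.3) for this set. So $x$ satisfies (A.4) with errors $o_p(N)$. Since $x^Tv=\theta x^T\Sigma x/|\theta\Sigma x|$, the lemma follows. ∎

Next, choose the sign of $\hat h$ at random, and complete $\hat h$ to an orthonormal basis $(\hat h,O)$ of $\mathbb R^d$, uniformly at random. Put $U=O^TZ_1$. In this basis $\hat h$ is the first coordinate vector, and $Z$ consists of the row $x^T$ and the blocks $U$ and $Z_2$. The eigenvector equation says that $Uv=0$.

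For $x\ne0$, let $\mathbb Q_x$ be the law under which the $d-1$ rows of $U$ are independent $N(0,I-vv^T)$ vectors, and $Z_2$ is an independent standard normal matrix. Write $E_x$ for its expectation. Let $\Delta(z,U)=\det(zI-U\Sigma U^T)$ if this matrix is positive definite, and $\Delta(z,U)=0$ otherwise.

**Lemma 2.** *The law of $(x,U,Z_2)$ is*

$$\omega(x)\,\Delta(x^T\Sigma x,U)\,d\mathbb Q_x\,dx,\qquad \omega(x)=c_n\,e^{-|x|^2/2}\,|\Sigma x|^{-(d-1)},$$

*where $c_n$ is a normalizing constant.*

**Proof.** The block $Z_2$ is independent of $Z_1$ and can be ignored. For a unit vector $h$, let $O_h$ be an orthonormal basis of $h^\perp$, and put $x_h=Z_1^Th$ and $U_h=O_h^TZ_1$. On the sphere, the function $h^TK_1h/2$ has gradient $U_h\Sigma x_h$ and Hessian $U_h\Sigma U_h^T-(x_h^T\Sigma x_h)I$. Its only critical points with negative definite Hessian are $\pm\hat h$.

Let $f(x,U)$ be continuous, even in $x$, and invariant under left orthogonal transformations of $U$. Suppose that it has compact support in the open set where $\Delta(x^T\Sigma x,U)>0$. Let $k_\epsilon$ be the uniform density on the ball of radius $\epsilon$ in $\mathbb R^{d-1}$. A change of variables near $\pm\hat h$ shows that, as $\epsilon\to0$,

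$$\int_{|h|=1}f(x_h,U_h)\,\Delta(x_h^T\Sigma x_h,U_h)\,k_\epsilon(U_h\Sigma x_h)\,dh\;\longrightarrow\;2f(x,U).$$

On the support of $f$ the Hessian is uniformly negative definite. The integrand therefore vanishes unless $h$ is within $O(\epsilon)$ of $\pm\hat h$, and the integrals are bounded uniformly in $Z_1$ and small $\epsilon$. So we may take expectations.

For fixed $h$, the arrays $x_h$ and $U_h$ are independent and standard normal. Given $x_h=x$, the vector $U_h\Sigma x$ has density $(2\pi|\Sigma x|^2)^{-(d-1)/2}$ at zero. It is independent of $U_h(I-vv^T)$, which has the law of $U$ under $\mathbb Q_x$. Hence

$$Ef(x,U)=\int\omega(x)\,E_x\{f(x,U)\Delta(x^T\Sigma x,U)\}\,dx.$$

Both measures share the invariances of $f$, so such functions determine them. ∎

The next lemma allows us to discard the determinant.

**Lemma 3.** *Let $B_n$ be events defined in terms of $(x,U,Z_2)$. Suppose that, for some $c>0$ and all large $n$, $\mathbb Q_x(B_n)\le e^{-cN}$ for all $x\neq0$. Then $P(B_n)\to0$.*

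**Proof.** Fix $0<\epsilon<1$, and let

$$\mathcal A=\{x:\ |x|^2\le C_0N,\ (1+\epsilon)x^T\Sigma x\ge\bar\lambda\}.$$

By (A.1), $P(x\in\mathcal A)\to1$. For $x\in\mathcal A$, put $z_i=(1+\epsilon)^ix^T\Sigma x$ for $i=0,1,2$. We claim that

$$\{E_x\Delta(z_0,U)^2\}^{1/2}\le C_\epsilon\,E_x\Delta(z_2,U), \tag{A.5}$$

where $C_\epsilon$ depends only on $\epsilon$.

Consider the symmetric convex set $\mathcal C=\{U:\|U\Sigma U^T\|\le z_1\}$. Adding an independent normal matrix with rows parallel to $v$ turns $U$ into a standard normal matrix, which has fewer rows than $Z_1$. Since $z_1\ge\bar\lambda$, Anderson's inequality gives $\mathbb Q_x(\mathcal C)\ge1/2$.

On $\mathcal C$, the function $\log\Delta(z_2,U)$ has gradient $-2(z_2I-U\Sigma U^T)^{-1}U\Sigma$. Its Frobenius norm is at most $2\sqrt{dz_1}/(\epsilon z_1)\le3/\epsilon$, by (A.1). Extend the function from $\mathcal C$ to a $(3/\epsilon)$-Lipschitz function $f$ on all matrices.

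We have $\Delta(z_0,U)\le e^{f(U)}$ everywhere. So the left side of (A.5) is at most $\exp(E_xf+9/\epsilon^2)$. By Chebyshev's inequality, the event $\mathcal C\cap\{f\ge E_xf-6/\epsilon\}$ has probability at least $1/4$. Thus $E_x\Delta(z_2,U)\ge\frac14\exp(E_xf-6/\epsilon)$, which proves (A.5).

Now let $x'=(1+\epsilon)x$. Then $z_2=x'^T\Sigma x'$ and $\mathbb Q_{x'}=\mathbb Q_x$. On $\mathcal A$ we also have $\omega(x)\le e^{C_1\epsilon N}\omega(x')$, where $C_1$ does not depend on $\epsilon$. Lemma 2, the Cauchy–Schwarz inequality and (A.5) give

$$P(B_n,\ x\in\mathcal A)\le C_\epsilon\,e^{-cN/2+C_1\epsilon N}\int\omega(x')\,E_{x'}\Delta(x'^T\Sigma x',U)\,dx'.$$

The last integral equals one, by Lemma 2. Taking $\epsilon<c/(2C_1)$ completes the proof. ∎

**Proof of Theorem 2.** *Step 1: an exact recursion.* Put $\xi_j=r_j/|r_j|^2$ and $y_j=Z^T\xi_j$. Then

$$\hat h^T\xi_j=1,\qquad |\xi_j|^2=1+T_j,\qquad y_0=x.$$

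Let $v_1,v_2,\ldots$ be the Gram–Schmidt orthonormalization of $\Sigma y_0,\Sigma y_1,\ldots$, so that $v_1=v$. The first $j$ components span $Zv_1,\ldots,Zv_j$. In particular, $y_j$ is orthogonal to $v_1,\ldots,v_j$.

Put $u_0=\hat h$. Write $b_ju_j$, with $b_j>0$ and $|u_j|=1$, for the part of $Zv_j$ orthogonal to $u_0,\ldots,u_{j-1}$. Then

$$Z^Tu_j=b_jv_j+g_j,\qquad g_j\perp v_1,\ldots,v_j.$$

Finally, put $a_j=y_{j-1}^Tv_j$.

The vector $\xi_j$ is the unique vector in the span of $u_0,\ldots,u_j$ that has inner product one with $\hat h$ and is orthogonal to $Zv_1,\ldots,Zv_j$. The vector $\xi_{j-1}-(a_j/b_j)u_j$ has these properties. Hence

$$T_j=T_{j-1}+\frac{a_j^2}{b_j^2},\qquad y_j=(y_{j-1}-a_jv_j)-\frac{a_j}{b_j}\,g_j. \tag{A.6}$$

*Step 2: the law of the coefficients.* Work first under $\mathbb Q_x$. Since $Uv=0$, we have $b_1^2=|Z_2v|^2\sim\chi^2_{N-d}$. Given $Zv_1$, the restriction of $Z$ to $u_0^\perp\times v_1^\perp$ is standard normal.

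Reveal $g_1,\ b_2u_2,\ g_2,\ b_3u_3,\ldots$ in turn. Each is a row or column of the remaining block, in a direction determined by what has already been revealed. The rest of the block therefore stays standard normal. Given the past, $g_j$ is standard normal on $\{v_1,\ldots,v_j\}^\perp$, and $b_j^2\sim\chi^2_{N-j}$ for $j\ge2$.

If $y_{j-1}\neq0$, then $y_{j-1}^T\Sigma y_{j-1}>0$, so $v_j$ is well defined and $a_j\ne0$. By (A.6), $y_j\neq0$ almost surely. Thus the recursion runs for $m$ steps once $n$ is large.

Put $\beta_1=1-\delta$, and $\beta_j=1$ for $j\ge2$. For fixed $\epsilon>0$ and $j\le m$, consider the inequalities

$$\Big|\frac{b_j^2}N-\beta_j\Big|\le\epsilon,\qquad\Big|\frac{|g_j|^2}N-\gamma\Big|\le\epsilon,\qquad|g_j^T(y_{j-1}-a_jv_j)|\le\epsilon\sqrt N\,|y_{j-1}|.$$

Under $\mathbb Q_x$, each fails with exponentially small probability, uniformly in $x$ and $\Sigma$. By Lemma 3, they all hold with probability tending to one under the true law.

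Write $A_j=a_j^2/N$ and $W_j=|y_j|^2/N$, so that $A_j\le W_{j-1}$. By induction from (A.1), these quantities are $O_p(1)$. Thus (A.6) yields

$$T_j=T_{j-1}+\frac{A_j}{\beta_j}+o_p(1),\qquad W_j=W_{j-1}-A_j+\frac{\gamma A_j}{\beta_j}+o_p(1). \tag{A.7}$$

*Step 3: parts (i) and (ii).* Lemma 1 gives $W_0$ and $A_1$. Taking $j=1$ in (A.7) proves (i), and shows that

$$W_1=\gamma T_1+\gamma-\psi^2/\delta+o_p(1). \tag{A.8}$$

For $2\le j\le m$, use the identity $1+(\gamma-1)\Gamma_k=\gamma^k$. Up to terms that are $o_p(1)$,

$$T_j+\Gamma_{m-j}W_j=T_{j-1}+\Gamma_{m-j}W_{j-1}+\gamma^{m-j}A_j\le T_{j-1}+\Gamma_{m-j+1}W_{j-1}.$$

Iterating gives $T_m\le T_1+\Gamma_{m-1}W_1+o_p(1)$. With (A.8) and $1+\gamma\Gamma_{m-1}=\Gamma_m$, this is the bound in (ii).

If $\Sigma=I$, then $v_j$ is parallel to $y_{j-1}$. So $A_j=W_{j-1}$, and equality holds throughout.

*Step 4: part (iii).* The quantity $1+T_p$ is the least value of $|\xi|^2$ subject to $\hat h^T\xi=1$ and $Z^T\xi=0$. The constraint $\xi^TZv_1=0$ fixes the coefficient of $u_1$. Thus $\xi=\xi_1+\xi'$ with $\xi'\perp u_0,u_1$.

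Let $Z'$ be the restriction of $Z$ to $\{u_0,u_1\}^\perp\times v_1^\perp$. The remaining constraint is $Z'^T\xi'=-y_1$, so

$$T_p=T_1+y_1^T(Z'^TZ')^{-1}y_1.$$

Under $\mathbb Q_x$, the matrix $Z'$ is standard normal of size $(N-2)\times(p-1)$, given $u_1$ and $y_1$. The ratio of $|y_1|^2$ to the last term is therefore $\chi^2_{N-p}$. This variable, divided by $N$, concentrates exponentially at $1-\gamma$. By Lemma 3,

$$T_p=T_1+\frac{W_1}{1-\gamma}+o_p(1).$$

Substituting (A.8) and (i), we obtain

$$1+T_p=\frac{1+T_1-\psi^2/\delta}{1-\gamma}+o_p(1)=\frac{(1+\psi)^2}{(1-\gamma)(1-\delta)}+o_p(1).$$

Since $1+T_p=1/(1-R_p^2)$, this proves (iii). ∎

**Proof of Theorem 3.** (i) Because $\Gamma_m\ge\Gamma_{m-1}$, the bound in Theorem 2(ii) increases with $\psi\ge0$. By (4.2), $\psi\le\sqrt{\gamma\delta}+o(1)$, with equality when $\Sigma=I$. At $\psi=\sqrt{\gamma\delta}$ the bound equals the right side of (4.3).

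(ii) Theorem 2(iii) with $\Sigma=I$ shows that, in probability,

$$R^{*2}\to1-\frac{(1-\gamma)(1-\delta)}{(1+\sqrt{\gamma\delta})^2}=\Big(\frac{\sqrt\gamma+\sqrt\delta}{1+\sqrt{\gamma\delta}}\Big)^2.$$

Theorem 1(i) now gives (4.4).

Finally, let $\Sigma=I$ and $m\to\infty$. For each fixed $k$, we eventually have $T_k\le T_m\le T_p$. As $k\to\infty$, the limit of $T_k$ given by (i) increases to $(\sqrt\gamma+\sqrt\delta)^2/\{(1-\gamma)(1-\delta)\}$. This is also the limit of $T_p$, so equality holds in (4.4). ∎
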